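# Exact ordered weights for max-min fair routing: a classification of traffic patterns

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A max-min fair flow can be found with one linear programme, by maximising an ordered weighted average of the admitted flows, provided that the weights fall quickly enough. This paper determines when the weights can be fixed before the topology, the link capacities and the stream sizes are known. If every stream has one predefined path, the weights work exactly when each exceeds the sum of the later ones. If streams may be split over all paths, then either the weights $1,1/3,1/9,\dots$ always work or no weights do. In undirected networks the first case holds if and only if the demand graph has no three disjoint edges or consists of exactly three disjoint edges. In directed networks it holds if and only if the streams have a common origin or a common destination. For three splittable streams in undirected networks all valid weights are found; $5,3,1$ is an example. For four such streams on $N$ nodes the required ratio of consecutive weights is $2^{\Theta(N)}$.

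## 1. INTRODUCTION

When a network cannot carry all of the offered traffic, it must be decided how much of each stream to admit. Max-min fairness (MMF) makes the smallest admitted flow as large as possible, then the second smallest, and so on [1]. Tomaszewski [2] computes such an allocation for $m$ streams by solving $O(m^2)$ auxiliary problems.

The same paper mentions an alternative that needs only one problem. The admitted flows are sorted, the $k$-th smallest is given weight $w_k$, and the resulting ordered weighted average (OWA) is maximised. For non-increasing weights this is the following linear programme [3], in which $w_{m+1}=0$.

**Problem 1:** OWA routing.

**indices**
- $i,k=1,\dots,m$: streams and ranks
- $e$: links
- $p\in P_i$: admissible paths of stream $i$

**constants**
- $c_e$: capacity of link $e$
- $b_i$: size of stream $i$, positive and possibly infinite

**variables**
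- $x_{ip}\ge0$: flow of stream $i$ on path $p$
- $y_i$: admitted flow of stream $i$
- $r_k$ and $u_{ki}\ge0$: auxiliary variables

**objective**

$$\max\ \sum_k (w_k-w_{k+1})\Big(kr_k-\sum_i u_{ki}\Big)$$

**constraints**

$$y_i=\sum_{p\in P_i}x_{ip}\le b_i,\qquad \sum_i\sum_{p\in P_i:\,e\in p}x_{ip}\le c_e,\qquad u_{ki}\ge r_k-y_i .$$

As noted in [2], sufficiently separated weights make the solution max-min fair, at the risk of numerical trouble. Some separation is certainly needed. Take two consecutive unit links, with one stream using both and two streams using one each. The fair vector $(\frac12,\frac12,\frac12)$ beats $(0,1,1)$ only if $w_1>w_2+w_3$.

This leads to three questions. How far apart must the weights be? For which traffic patterns can they be chosen without knowing the network? If they cannot, how quickly does the required separation grow with the network?

## 2. PROBLEM AND RESULTS

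Stream $i$ has origin $o_i$ and destination $t_i\ne o_i$, and is assumed to have an admissible path of positive capacity. Let $R$ be the set of vectors $y\ge0$ that can be routed when the sizes are ignored, and let $Y=\{y\in R:y\le b\}$. Write $y_{(1)}\le\dots\le y_{(m)}$ for the sorted entries of $y$. The MMF vector $y^*$ is the unique element of $Y$ whose sorted version is lexicographically greatest [2]. For positive weights put

$$W(y)=\sum_{k=1}^m w_k\,y_{(k)} .$$

The weights are **exact** for an instance if $y^*$ is the only maximiser of $W$ on $Y$. They are exact for a class of instances if they are exact for every member.

The first result concerns predefined routes. Here $w_j=0$ for $j>m$.

**Proposition 1:** *Consider all instances with $m$ streams in which each stream has one admissible path, of at most $h$ links. Weights are exact for this class if and only if*

$$w_i>w_{i+1}+\dots+w_{i+h}\qquad(i=1,\dots,m).\tag{2.1}$$

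In particular, the weights $2^{-i}$ solve every problem with single predefined paths.

In the remaining results routing is **free**: all paths are admissible and flows may be split. The capacity of an undirected link is shared by its two directions. The **demand graph** $H$ is the simple graph formed by the pairs $\{o_i,t_i\}$; several streams may use the same pair. The streams and their end nodes are fixed, while the rest of the network, the capacities and the sizes are arbitrary.

**Proposition 2:** *For free routing in undirected networks the following hold.*

*(a) All strictly decreasing weights are exact if and only if $H$ is a star or has at most two edges.*

*(b) If $H$ has no three pairwise disjoint edges, or has exactly three edges, then all weights with $w_i>2\sum_{j>i}w_j$ for every $i$ are exact. In particular, $w_i=3^{-i}$ is exact.*

*(c) For every other $H$, no weights are exact.*

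**Proposition 3:** *For free routing in directed networks, all strictly decreasing weights are exact if the streams have a common origin or a common destination. Otherwise no weights are exact.*

**Proposition 4:** *Weights are exact for all undirected instances with three streams and free routing if and only if*

$$w_1>w_2+w_3\quad\text{and}\quad w_2>2w_3 .\tag{2.2}$$

**Proposition 5:** *Consider all undirected instances with $m$ streams, free routing and at most $N$ nodes. The weights $(2^{mN}+1)^{-i}$ are exact for this class. If $m=4$ and $N\ge12$, all exact weights satisfy $w_3/w_4>2^{\lfloor N/6\rfloor-2}$.*

The use of rapidly decreasing weights on sorted outcomes goes back at least to Kohlberg's work on the nucleolus [4]. Max-min fair solutions are obtained as limits of OWA solutions in [5], and the single-programme formulation for networks in [6] is also justified in a limit. Propositions 1–5 replace such limits by explicit thresholds and show where no threshold exists. The positive statements in Propositions 2(a) and 3 are known consequences of polymatroid theory [7, 8], included to complete the classification.

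The proofs depend on the facets of $R$. For two streams these are cuts, by Hu's theorem [9]. For demand graphs without three disjoint edges they come from finitely many types of metric, by results of Karzanov [10] and Hirai [11]. Lemma 4 below is a direct version of their decompositions, arranged to give the factor 2. Krauthgamer and Mosenzon [12] showed that with six terminals the facets can be arbitrarily steep. The example used for Proposition 2(c) is another instance of that phenomenon.

In multiflow theory the usual dividing line is the presence of three disjoint demands: it is there that fractionality becomes unbounded [11, 13]. The line for exact weights is different. Three disjoint demands on their own are harmless (Lemma 3), but any fourth demand pair rules out all weights. To my knowledge this classification, the sharp conditions (2.1) and (2.2), and Proposition 5 are new.

## 3. PROOF AND COMPLEXITY

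### 3.1. Bottlenecks

The set $Y$ is a polytope described by $y\ge0$ and finitely many inequalities $a\cdot y\le\beta$ with $a\ge0$. A valid inequality with $a\ge 0$ is a **bottleneck** of stream $i$ at $y$ if it is tight at $y$, $a_i>0$, and $y_j\le y_i$ whenever $a_j>0$. The first assertion is the classical bottleneck condition [1, 2].

**Lemma 1:** *At $y^*$, every stream has a bottleneck in any such description of $Y$. Conversely, if every stream has a bottleneck at $y\in Y$, then $y=y^*$.*

**Proof.** Suppose that stream $i$ has no bottleneck at $y^*$. Then each tight inequality involving $i$ also involves a strictly larger stream. Lower all strictly larger streams slightly, and raise $i$ by a much smaller amount. This gives a feasible and lexicographically better vector, a contradiction.

For the converse, let $y'\in Y$ differ from $y$. An increase of any stream forces a decrease of a stream in its bottleneck, so some stream decreases. Among those that decrease, choose $j$ with the least $y_j$. Streams with $y_i<y_j$ do not decrease, and by their bottlenecks they do not increase either. Hence $y'$ contains all entries of $y$ that are below $y_j$, and at least one more entry below $y_j$. So $y'$ is lexicographically worse. ■

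The following notation is used in all sufficiency proofs. Take $y\in Y$ with $y\neq y^*$, and put $z=y-y^*$, with positive and negative parts $z^+$ and $z^-$. Number the streams by non-decreasing $y_i^*$, breaking ties by non-decreasing $z_i$. For non-increasing weights the rearrangement inequality gives

$$W(y)-W(y^*)\le\sum_i w_iz_i .\tag{3.1}$$

If $z_i>0$, then every stream $j$ with $z_j<0$ in a bottleneck of $i$ has $j<i$. Also $z^-\neq0$.

Call a vector $a\ge0$ **$K$-balanced**, where $K\geq1$, if $a_j\le Ka_i$ whenever $a_i>0$.

**Lemma 2:** *If $Y$ has a description with $K$-balanced coefficient vectors, then all weights with $w_j>K\sum_{i>j}w_i$ for every $j$ are exact.*

**Proof.** If $z_i>0$, a bottleneck of $i$ gives $a\cdot z\le0$. Therefore

$$z_i^+\le K\sum_{j<i}z_j^- .\tag{3.2}$$

Substituting in (3.1),

$$W(y)-W(y^*)\le-\sum_j\Big(w_j-K\sum_{i>j}w_i\Big)z_j^-<0 .\qquad\blacksquare$$

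**Proof of Proposition 1.** Assume (2.1); the weights are then decreasing. For each $i$ with $z_i>0$ choose a bottleneck. It is a link $e(i)$, because a stream at its full size cannot increase. For each chosen link $e$, let $f(e)$ be the least $i$ with $e(i)=e$. Since $e$ is saturated at $y^*$,

$$\sum_i w_iz_i^+\le\sum_e w_{f(e)}\sum_{j\text{ uses }e}z_j^- .$$

A stream $j$ with $z_j<0$ uses at most $h$ chosen links. Their indices $f(e)$ are distinct and greater than $j$. So the coefficient of $z_j^-$ on the right is at most $w_{j+1}+\dots+w_{j+h}<w_j$, and (3.1) is negative.

For necessity, fix $i<m$ and put $J=\{i+1,\dots,\min(i+h,m)\}$. Take a line of $m$ links. Stream $j\ne i$ uses link $j$ only and has infinite size. Stream $i$ uses the links in $J$ and has size $2i$. Link $j$ has capacity $2i+2j$ if $j\in J$, and $2j$ otherwise. By Lemma 1, $y_j^*=2j$ for all $j$. Lowering stream $i$ by 1 and raising each stream in $J$ by 1 preserves feasibility and order. Exactness therefore requires $w_i>\sum_{j\in J}w_j$. ■

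### 3.2. Facets

In this subsection the network is undirected and routing is free. Links of capacity zero may be deleted, and components may be joined by bridges without changing $R$. So the network is assumed connected.

Non-negative link lengths $\ell$, with shortest-path distance $d$, give the valid inequality

$$\sum_i d(o_i,t_i)\,y_i\le\sum_e c_e\ell_e .\tag{3.3}$$

Let $a\cdot y\le\beta$ define a facet of $R$ other than $y_i\ge0$. Linear programming duality gives lengths with $\sum_e c_e\ell_e=\beta$ and $d(o_i,t_i)\ge a_i$. The facet contains a strictly positive vector, so $a_i=d(o_i,t_i)$. These lengths are kept fixed below.

The following **decomposition principle** will be used. Suppose that a positive combination of valid inequalities has coefficient vector at least $a$ and right-hand side at most $\beta$. Then each of them is tight on the whole facet. Hence each of their non-zero coefficient vectors is a positive multiple of $a$, and at least one is non-zero. The integrals below are finite combinations of this kind, because their integrands are step functions.

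**Lemma 3:** *If $H$ has at most three edges, then $a$ is 2-balanced. If $a$ is positive on at most two of these edges, it is a multiple of a 0–1 vector.*

**Proof.** Denote the three pairs by $\{o_j,t_j\}$ and their distances by $a_j$, for $j=1,2,3$. A missing pair is replaced by a single node, with distance zero. Define two functions on the nodes,

$$u=\tfrac12\big(d(o_1,\cdot)+d(o_2,\cdot)\big),\qquad v=\tfrac12\big(d(o_1,\cdot)-d(o_2,\cdot)\big),$$

and put $D(p,q)=|u(p)-u(q)|+|v(p)-v(q)|$. This is the larger of the changes of $d(o_1,\cdot)$ and $d(o_2,\cdot)$ between $p$ and $q$. Hence $D\le d$, with equality on pairs 1 and 2.

Let $I_u$ be the closed interval of length $a_3$ centred at $\frac12(u(o_3)+u(t_3))$. It contains $u(o_3)$ and $u(t_3)$. Let $\bar u(p)$ be the point of $I_u$ nearest to $u(p)$. Define $I_v$ and $\bar v$ likewise, and define $\bar D$ from $\bar u,\bar v$ as $D$ was defined from $u,v$. Then $\bar D\le2a_3$. Put

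$$\bar\ell_e=\ell_e-\big(D(e)-\bar D(e)\big),$$

so that $\bar\ell_e\ge\bar D(e)\ge0$.

Every path from $o_3$ to $t_3$ has $\bar\ell$-length at least $a_3$. If all its nodes have $(u,v)\in I_u\times I_v$, its length has not changed. Otherwise one of $\bar u,\bar v$ reaches an end of its interval along the path. The interval is centred between the two terminal values, so the total variation of that function along the path is at least $a_3$.

The lengths $\bar\ell$ therefore justify a valid inequality with right-hand side $\sum_e c_e\bar\ell_e$ and with coefficients

$$\bar D(o_1,t_1),\qquad \bar D(o_2,t_2),\qquad a_3\tag{3.4}$$

on the three pairs. Now add the cut inequalities of the node sets $\{u>\theta\}$, integrated over $\theta\notin I_u$, and those of $\{v>\theta\}$, integrated over $\theta\notin I_v$. They contribute $D-\bar D$ to every pair and every link, so the sum is the facet inequality.

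If $a_3>0$, the decomposition principle shows that $a$ is proportional to (3.4). Thus $a_1,a_2\le2a_3$. Any pair can play the role of the third, so $a$ is 2-balanced. If $a_3=0$, the vector (3.4) vanishes, and $a$ is proportional to the coefficient vector of a cut. ■

**Lemma 4:** *If $H$ has no three pairwise disjoint edges, then $a$ is 2-balanced.*

**Proof.** By the Tutte–Berge formula [13], either $H$ has at most five vertices, or its edges can be divided into two parts $H_1,H_2$, each a star (possibly empty) or a triangle.

For at most five terminals, Karzanov's theorem [10] applies. It states that $y\ge0$ is routable if and only if $\sum_i\mu(o_i,t_i)y_i\le\sum_e c_e\mu(e)$ for every $\mu$ obtained by mapping the nodes into $K_{2,3}$ and taking graph distances there. All these coefficients lie in $\{0,1,2\}$, as required.

In the other case, let $T$ be the tree formed by three half-lines, called legs, with a common origin. For each part $H_j$ we construct a map $\varphi_j$ from the nodes to $T$ that does not increase $d$ and preserves the distances of the pairs in $H_j$.

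- For a star with centre $p$, send node $q$ to the point at distance $d(p,q)$ on the first leg.
- For a triangle $p_1p_2p_3$, write $d(p_i,p_k)=\alpha_i+\alpha_k$ with all $\alpha_i\ge0$. If $\alpha_i-d(p_i,q)>0$, send $q$ to that distance on leg $i$. By the triangle inequality this happens for at most one $i$. Send all other nodes to the origin.

In the second construction, images of $q$ and $q'$ on different legs $i,k$ are at distance $d(p_i,p_k)-d(p_i,q)-d(p_k,q')\le d(q,q')$. On a common leg the bound is immediate.

Give $T\times T$ the maximum metric $D$. The map $(\varphi_1,\varphi_2)$ does not increase distances. We round its values using a parameter $\theta$. Square brackets denote indicators, and $\rho$ is the distance of the first coordinate from the origin.

*Case 1: one of the maps, say $\varphi_2$, uses at most two legs.* Regard these legs as a line with signed coordinate $\sigma$. For real $\theta$ put

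$$A=[\sigma+\rho>\theta],\qquad B=[\sigma-\rho>\theta].$$

*Case 2: both parts are triangles and all six numbers $\alpha_i$ are positive.* Let $\sigma$ be the distance of the second coordinate from the origin. For $\theta>0$ put

$$A=[\sigma+\rho>\theta],\qquad B=[\sigma-\rho>\theta]-[\rho-\sigma>\theta].$$

In both cases replace $(\rho,\sigma)$ by $(\rho_\theta,\sigma_\theta)=(A-B,A+B)$, keeping the legs. This is well defined, since $\rho=0$ gives $\rho_\theta=0$, and in Case 2 $\sigma=0$ gives $\sigma_\theta=0$.

Let $P,Q$ lie in the same leg-by-line piece (Case 1) or leg-by-leg piece (Case 2), and let $\Delta$ denote the difference between their values. Since $A$ is monotone in $\sigma+\rho$ and $B$ is monotone in $\sigma-\rho$,

$$\int D(P_\theta,Q_\theta)\,d\theta=\int\big(|\Delta A|+|\Delta B|\big)\,d\theta=|\Delta\sigma+\Delta\rho|+|\Delta\sigma-\Delta\rho|=2D(P,Q).$$

For arbitrary $P,Q$, join them by moving both coordinates at constant speed, and split this geodesic wherever a coordinate changes leg. The triangle inequality gives

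$$\int D(P_\theta,Q_\theta)\,d\theta\le2D(P,Q).\tag{3.5}$$

Moreover $\int\rho_\theta\,d\theta=2\rho$. The same holds for $\sigma$ in Case 2, and for differences of $\sigma$ in Case 1. So in either coordinate, the integral of the rounded distance is at least twice the original distance.

Each $\theta$ gives a valid inequality. A link gets the rounded $D$-distance of its ends as its length. A stream of $H_j$ gets the rounded distance of its ends in coordinate $j$ as its coefficient. By (3.5) and the preceding paragraph, the decomposition principle applies. Hence $a$ is proportional to one of these coefficient vectors.

In Case 1, $\rho_\theta\in\{0,1\}$ and $\sigma_\theta\in\{0,1,2\}$, so the coefficients lie in $\{0,1,2\}$. In Case 2, the coefficients on a triangle are $\alpha_i'+\alpha_k'$ with $\alpha_i'\in\{0,1,2\}$. The three sums determine the three summands linearly, so $\alpha'$ is a positive multiple of $\alpha$. Thus every $\alpha'_i$ is positive, and the coefficients lie in $\{2,3,4\}$. In both cases $a$ is 2-balanced. ■

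### 3.3. Sufficiency for free routing

**Proof of Proposition 2(b).** The size constraints are 1-balanced. Apply Lemmas 2, 3 and 4. ■

**Proof of sufficiency in Propositions 2(a) and 3.** With a common origin or destination, $R$ is a polymatroid [7]. With at most two undirected pairs, Lemma 3 describes $R$ by bounds on the total of each pair and on the overall total, so it is again a polymatroid. Imposing the sizes preserves this property.

In a polymatroid a union of tight sets is tight. By Lemma 1, each set $\{i:y_i^*\le\gamma\}$ is therefore tight at $y^*$. So the partial sum $Z_i=z_1+\dots+z_i$ is non-positive at the end of every group of equal values of $y^*$. Within a group $z_i$ is non-decreasing, so the partial sums are convex and remain non-positive. They are not all zero. Hence $\sum_iw_iz_i=\sum_i(w_i-w_{i+1})Z_i<0$. ■

**Proof of sufficiency in Proposition 4.** Lemma 3 applies, so (3.2) holds with $K=2$. In particular $z_1\le0$; put $\delta=-z_1$.

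If $z_2\le0$, then $z_3^+\le2(z_1^-+z_2^-)$. Since $w_1>w_2>2w_3$, the right side of (3.1) is negative.

Suppose that $z_2>0$, and let $a$ be a bottleneck of stream 2. If $a_3=0$, then $a$ is a multiple of a 0–1 vector, and $z_2\le\delta$. If $a_3>0$, then $y_3^*=y_2^*$ and so $z_3\ge z_2$. Balance then gives $z_2+z_3\le2\delta$, and again $z_2\le\delta$.

In fact $z_2+z_3\le2\delta$ always holds. This is clear if $z_3\le0$. If $z_3>0$, a bottleneck of stream 3 either omits stream 2 and gives $z_3\le\delta$, or includes it and gives $z_2+z_3\le2\delta$ by balance. Consequently

$$\sum_iw_iz_i=-w_1\delta+(w_2-w_3)z_2+w_3(z_2+z_3)\le(w_2+w_3-w_1)\,\delta<0 .\qquad\blacksquare$$

### 3.4. Necessity for free routing

The next assertion turns an exchange of traffic into a condition on the weights. It holds for both undirected and directed networks.

**Lemma 5:** *Let $y\ne y'$ be routable in some network. Suppose that for every $i$ with $y_i'>y_i$ there are lengths such that (3.3) is tight at $y$, all its coefficients are finite, coefficient $i$ is positive, and all later coefficients are zero. Then there is an instance on the same nodes for which exactness requires $\sum_iw_i(y_i'-y_i)<0$.*

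**Proof.** Choose $M$ greater than all entries of $y$ and $y'$, and put $\tau_i=iM$. For each $i$, add a direct link from $o_i$ to $t_i$ of capacity $\tau_i$, and set $b_i=\tau_i+\max(y_i,y_i')$. Both $y+\tau$ and $y'+\tau$ are feasible and strictly increasing in $i$.

Extend each length function by giving the new link of stream $i$ the length $d(o_i,t_i)$. Distances do not change, and (3.3) is tight at $y+\tau$. Every stream is now either at its size or has a bottleneck of the form (3.3). By Lemma 1, $y^*=y+\tau$. Compare $W(y'+\tau)$ with $W(y+\tau)$. ■

The examples below involve only a few selected streams. The other streams are numbered first and have $y_i=y_i'=0$. In undirected examples, each vertex of $H$ is joined to the node whose role it plays by a link of length zero and sufficiently large capacity. Vertices without a role are joined to an arbitrary node in the same way.

**Proof of necessity in Proposition 2(a).** If $H$ is not a star and has at least three edges, it has three edges without a common vertex. They form a triangle, a three-edge path, a two-edge path with a disjoint edge, or a matching. In each case their ends can be mapped onto three nodes so that the edges become the three different pairs.

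Join these nodes in a line by two unit links, and number the stream that uses both links first among the three. Take $y=(1,0,0)$ and $y'=(0,1,1)$. For each short stream, give its link length 1 and the other link length 0. Lemma 5 gives

$$w_{m-2}>w_{m-1}+w_m,\tag{3.6}$$

which some strictly decreasing weights violate. ■

**Proof of necessity in Proposition 4.** The first condition is (3.6). For the second, take the cycle

$$o_1,\ n_1,\ o_2,\ n_2,\ t_1,\ n_3,\ t_2,\ n_4,$$

and join both $o_3$ and $t_3$ to each of $n_1,\dots,n_4$. All 16 links have capacity 1 and length 1, so (3.3) reads $4y_1+4y_2+2y_3\le16$.

The vector $y=(2,2,0)$ is tight. It is routed on the paths

$$o_1n_1o_3n_2t_1,\quad o_1n_4o_3n_3t_1,\quad o_2n_1t_3n_4t_2,\quad o_2n_2t_3n_3t_2 .$$

The vector $y'=(2,0,4)$ is routed by sending stream 1 around both halves of the cycle and stream 3 through all four nodes $n_j$. Lemma 5 gives $w_2>2w_3$. ■

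**Proof of Proposition 2(c).** Here $H$ has three disjoint edges and at least one further edge. Fix $k\ge1$. Take a ladder with rails $p_0\dots p_k$ and $q_0\dots q_k$ and rungs $p_jq_j$. Colour its nodes properly with two colours. Join a new node $o$ to all nodes of one colour, and a new node $t$ to all nodes of the other. The capacities and lengths are as follows.

| Links | Capacity | Length |
|---|---|---|
| rail links | $2k+1$ | 1 |
| rung $0$ | $4k+4$ | 1 |
| rungs $1,\dots,k-1$ | 4 | 1 |
| rung $k$ | 2 | 1 |
| from $o$ or $t$ to $p_j$ or $q_j$, $0<j<k$ | 4 | $k+1$ |
| from $o$ or $t$ to $p_j$ or $q_j$, $j\in\{0,k\}$ | 2 | $k+1$ |

The selected streams, in order, join the pairs $(o,t)$, $(p_0,q_k)$, $(q_0,p_k)$ and $(p_0,q_0)$. Their distances are $2k+3$, $k+1$, $k+1$ and $1$. The three disjoint edges of $H$ play the first three roles. They can be ordered and oriented so that the further edge plays the fourth, whether it meets two, one or none of them.

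In the first routing, stream 1 sends 2 units over each end rung and 4 units over each inner rung. Streams 2 and 3 each send $2k+1$ units over rung 0 and then along a rail. Thus

$$y=(4k,\ 2k+1,\ 2k+1,\ 0).$$

All links of the table are saturated and only shortest paths are used, so (3.3) is tight.

In the second routing, stream 1 sends 2 units over each rail link. Streams 2 and 3 each move 2 units across every inner rung and 1 unit across rung $k$. They change rails at the same places in equal amounts, so together they put $2k-1$ units on every rail link. Rung 0 is left entirely to stream 4. Thus

$$y'=(4k,\ 2k-1,\ 2k-1,\ 4k+4).$$

Lemma 5 gives $(2k+2)w_m<w_{m-2}+w_{m-1}$. This cannot hold for every $k$. ■

**Proof of necessity in Proposition 3.** If there is no common origin and no common destination, some two streams have $o_1\neq o_2$ and $t_1\ne t_2$. Take $k$ disjoint arcs $p_jq_j$ on new nodes, each of capacity 1 and length 1. Add the following arcs, of large capacity and length 0:

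- $o_1p_1$, $q_kt_1$, and $q_jp_{j+1}$ for $j<k$;
- $o_2p_j$ and $q_jt_2$ for all $j$.

A simple path of stream 1 uses all $k$ unit arcs, and a path of stream 2 uses at least one. This remains true if $t_1=o_2$ or $t_2=o_1$. To make all distances finite, give every other stream a direct arc of capacity 0 and length $k$.

Then (3.3) is tight at $y=(1,0)$, and $y'=(0,k)$ is routable. Lemma 5 gives $kw_m<w_{m-1}$, which fails for large $k$. ■

### 3.5. Growth with the network

**Proof of Proposition 5.** *Upper bound.* As in Section 3.2, assume that the network is connected. Consider node potentials $\pi=(\pi_1,\dots,\pi_m)$ with $\pi_i(o_i)=0$, and let $\Delta_e\pi_i$ be the difference of $\pi_i$ across link $e$. Every $\pi$ gives the valid inequality

$$\sum_i\pi_i(t_i)\,y_i\le g(\pi):=\sum_ec_e\max_i|\Delta_e\pi_i| .$$

A facet of $R$ is obtained with $\pi_i=d(o_i,\cdot)$.

The hyperplanes $\Delta_e\pi_i=0$ and $\Delta_e\pi_i=\pm\Delta_e\pi_j$, for $i\neq j$, divide the space of potentials into pointed cones. On each cone $g$ is linear. The space has dimension less than $mN$, and each hyperplane has an integer normal of Euclidean norm at most 2. By Cramer's rule and Hadamard's inequality, each extreme ray has an integer generator with entries of absolute value at most $2^{mN}$.

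Write the potential of a facet as a positive combination of the generators of its cone. The decomposition principle shows that the facet is $2^{mN}$-balanced. Lemma 2 completes this part.

*Lower bound.* Put $k=\lfloor N/6\rfloor-2$. In the $(u,v)$-plane construct blocks $j=0,\dots,k$. Block $j$ has six nodes

$$(j,p,q)\ \text{ at }\ (U_j+2^jp,\ 2^jq),\qquad p\in\{0,1\},\quad q\in\{0,1,2\},$$

where $U_0=0$ and $U_{j+1}=U_j+3\cdot2^j$. Its seven links are the sides of its two square cells. For $j<k$ add two horizontal connectors, from $(j,1,0)$ to $(j+1,0,0)$ and from $(j,1,2)$ to $(j+1,0,1)$. Every link has its geometric length. This is $2^j$ in block $j$ and $2^{j+1}$ for these connectors.

Define three potentials:

$$\pi_1=u+v,\qquad\pi_2=u-v,\qquad\pi_3(j,p,q)=2^j\big((p+q)\bmod2\big).$$

None of them changes across a link by more than its length. The first two change by exactly the length on all links, and the third does so on all block links.

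For $i=1,2,3$, add terminals $o_i$ and $t_i$. Join them to each plane node $n$ by links of lengths $\Lambda+\pi_i(n)$ and $\Lambda-\pi_i(n)$, respectively. Take $\Lambda$ so large that no terminal gives a shortcut between plane nodes. Then $d(o_i,t_i)=2\Lambda$. Let $e_0$ be a link of block 0 and $e_k$ a link of block $k$. Stream 4 joins the ends of $e_0$ and has distance 1. There are $6k+12\le N$ nodes.

Assign all plane links to streams 1 and 2, and all block links to stream 3. For each link assigned to stream $i$, send a large amount $M'$ from $o_i$ to the end with smaller $\pi_i$, across the link, and on to $t_i$. Set every capacity equal to the resulting load. All paths used are shortest, so (3.3) is tight at the resulting vector $y$, in which $y_4=0$.

Stream $i$ can be rerouted around any cycle of its assigned links. Rerouting one unit raises the load by 1 on links where the traversal increases $\pi_i$, and lowers it by 1 on the other links of the cycle. Let $S$ be the linear span of these load changes. Any fixed element of $S$ can be realised if $M'$ is large enough.

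Let $\lambda$ be a function on the plane links that is orthogonal to $S$. Adding and subtracting the conditions for streams 1 and 2 shows that, around every cycle, the $\lambda$-totals to the right and to the left are equal, and so are the totals upwards and downwards. In particular, opposite sides of a cell have equal values.

The condition for stream 3 says that the two horizontal sides of a cell have the same total as the two vertical sides. So all four sides have equal values, and $\lambda$ has a single value $\lambda_j$ on block $j$. The cycle through the two connectors after block $j$ goes up one link of block $j+1$ and down two links of block $j$. Hence $\lambda_{j+1}=2\lambda_j$, and $\lambda(e_k)=2^k\lambda(e_0)$.

It follows that $\mathbf 1_{e_k}-2^k\mathbf 1_{e_0}$ is orthogonal to every such $\lambda$, and therefore lies in $S$. Remove one unit of stream 1 from its path through $e_k$, and apply this load change. This frees $2^k$ units on $e_0$, which are given to stream 4. Thus $y'=y+(-1,0,0,2^k)$ is routable. Number the streams in the order $2,3,1,4$. Lemma 5 gives $w_3>2^kw_4$. ■

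Lemma 2 also gives an error bound. Under the assumptions of Proposition 2(b), the integer weights $w_i=3^{m-i}$ satisfy $w_j-2\sum_{i>j}w_i=1$. Hence every feasible $y$ obeys

$$\sum_i(y_i^*-y_i)^+\le W(y^*)-W(y).$$

The optimality gap of Problem 1 therefore bounds the total shortfall of the streams from their fair shares.

One constant is left undetermined. The ratio 3 works for all demand graphs in Proposition 2(b), and by Proposition 4 no ratio of 2 or less does. The exact threshold between these values is not found here.
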